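# Segmenting Human–LLM Text at the Exact Minimax Threshold for Every Variance Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

A document written partly by a person and partly by a large language model (LLM) can be segmented by finding changes in the mean of its sentence-level detection scores. Li, Zhu, Li and Shi (2026) showed that inverse-variance weighting recovers all $K$ changes among $N$ scores, with a factor $\log N$ in both the signal-to-noise condition and the error. We determine the exact boundary of this problem for every sequence of variances. Counting and localization are each governed by an explicit packing functional of that sequence. Each task has a phase transition where its functional equals $\kappa^2/8$, with $\kappa$ the gap between the two mean scores. One $O(N^2\log N)$ algorithm attains both thresholds without knowing the means, $K$ or the spacing, apart from an iterated-logarithm cost of adaptation that cannot be removed in general. It needs neither independence nor a bound on the largest weight. In the worst case its error has $\log K$ in place of $\log N$. We extend the results to black-box detectors and to scores with only two conditional moments.

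## 1 Introduction

Many documents now alternate between passages written by a person and passages produced by an LLM. A single verdict on such a document says little, and one would rather know where the author changes. Detectors such as Fast-DetectGPT [2] give each sentence a score whose mean depends on the author. Its variance depends on the sentence and can vary widely within a document.

Li et al. [16] treated this as a heteroscedastic change point problem. Their main theorem bounds the error of a weighted change point algorithm, WCP. They also proved a lower bound for one change, which matches up to constants when the failure probability is $1/N$. This leaves open how much signal is needed, what the optimal error is for many changes, and how both answers depend on the variances.

We answer these questions through the following **contributions**:

- We identify *two packing functionals* of the variance profile that determine the difficulty of segmentation. They depend on the order of the sentences, so the same variances in two different orders can give thresholds whose ratio is unbounded.
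- We construct a *profile-adaptive algorithm* and prove an error bound in terms of these functionals (Theorem 1). It improves both the condition and the conclusion of the main theorem of [16], under weaker assumptions (Corollary 2).
- We prove *matching lower bounds for every profile*, with the same leading constant (Theorem 3).
- We extend the guarantee to *arbitrary passage-level detectors* (Theorem 4) and to *martingale noise with finite variances* (Theorem 5).

**Literature review.** The closest follow-up to [16] is by Tian et al. [20], who handle heavy tails with a Huber loss. Their condition and error retain the factor $\log N$, and their largest weight must be a small fraction of every segment's weight. For a common noise level, Verzelen et al. [23] and Cho and Kirch [7] obtained the localization order $\log K$, up to constants. Jang and Walther [14] and Davis and Walther [9] obtained optimal detection constants for homoscedastic Gaussian data. These works allow more than two mean levels, but none characterizes the problem for a given heterogeneous profile. Appendix A credits the techniques we build on.

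## 2 Preliminaries

**Weights and distances.** Fix known weights $w_1,\dots,w_N>0$, called the *profile*. The main example is $w_i=\sigma_i^{-2}$. Write
$$
w(B)=\sum_{i\in B}w_i,\qquad T_s=\sum_{i\le s}w_i,\qquad W=T_N,\qquad w_{\max}=\max_i w_i .
$$
An *interval* is a nonempty set $(s,t]=\{s+1,\dots,t\}\subseteq[N]$. As in [16], the distance between two boundaries is $d(s,t)=|T_s-T_t|$. The *radius* of $B=(s,t]$ is
$$
\operatorname{rad}(B)=\min_{c\in\{s,\dots,t\}}\max\{d(s,c),d(c,t)\}\le \min\Big\{w(B),\frac{w(B)+w_{\max}}2\Big\}, \tag{1}
$$
and a minimizing $c$ is a *center* of $B$.

**Problem setup.** The score of sentence $i$ is $Y_i=\mu_i+\xi_i$. Here $\mu_i=a$ for a human author and $\mu_i=b$ for an LLM. Both levels are unknown, and $\kappa=b-a>0$. The author changes at $\tau_1<\dots<\tau_K$, and we set $\tau_0=0$ and $\tau_{K+1}=N$. The intervals $(\tau_{j-1},\tau_j]$ are the *segments*, and $\Delta>0$ denotes any lower bound on their weights. An interval is *pure* if it lies within a segment. We write $\bar Y_B$ and $\bar\xi_B$ for weighted averages over $B$.

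**Assumption 1.** For every interval $B$ and every $u>0$,
$$
\mathbb P(|\bar\xi_B|\ge u)\le 2\exp\{-w(B)u^2/2\}.
$$

This assumption concerns one interval at a time. It holds with $w_i=\sigma_i^{-2}$ for independent $N(0,\sigma_i^2)$ noise, and for martingale differences with $\mathbb E(e^{\lambda\xi_i}\mid\mathcal F_{i-1})\le e^{\lambda^2\sigma_i^2/2}$.

**The guarantee for WCP.** Theorem 2 of [16] assumes independent noise with $\|\xi_i\|_{\psi_2}\le\sigma_i$ and uses $w_i=\sigma_i^{-2}$. It gives $\widehat K=K$ and $\max_jd(\widehat\tau_j,\tau_j)\lesssim\log(N/\delta)/\kappa^2$ with probability $1-\delta$, provided
$$
\kappa^2\Delta\gtrsim\log(N/\delta)\quad\text{and}\quad w_{\max}\lesssim\Delta . \tag{2}
$$
The second condition is dropped there only under a stronger version of the first.

That noise model satisfies Assumption 1 after the weights are multiplied by an absolute constant. So does the dependent model of [16, Theorem 4], conditionally on its variance estimates. In the notation of that theorem, one takes $w_i=c(1-R)\Lambda_\rho^{-2}\hat\sigma_i^{-2}$ and applies the inequality of Samson [19] as in its proof.

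**Two packing functionals.** Define the *density* of $n\ge1$ disjoint intervals $B_1,\dots,B_n$ as $\log n/\max_jw(B_j)$. Set
$$
\Gamma(\Delta)=\text{the largest density of a family with } w(B_j)\ge\Delta\text{ for all }j. \tag{3}
$$
Call a family *$\Delta$-separated* if each of its $n+1$ gaps, including the two at the ends of the document, has weight at least $\Delta$. Set
$$
\Gamma_K(\Delta,h)=\text{the largest density of a $\Delta$-separated family with } n\le K \text{ and all } \operatorname{rad}(B_j)>h. \tag{4}
$$
An empty maximum is zero. For $K\ge1$ and $h>0$, the definitions and (1) give
$$
\Gamma(\Delta)\le\frac{\log\min\{N,W/\Delta\}}{\Delta},\qquad
\Gamma_K(\Delta,h)\le\frac{\log K}{\max\{h,\,2h-w_{\max}\}}. \tag{5}
$$

## 3 Methodology: From passage labels to change points

We call the procedure **PACP**, for profile-adaptive change point detection. Its inputs are the scores, the weights, a failure probability $\delta\in(0,1/2]$ and a slack $\epsilon\in(0,1)$. It also accepts a guess $\Delta_0>0$ of the spacing, with default $\Delta_0=W$. Put $\eta=\epsilon/100$. If a step below is undefined, the procedure reports no change.

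**Step 1: Cells and error budgets.** Let $x_k=\Delta_0(1+\eta)^k$ for $k\in\mathbb Z$. An interval $B=(s,t]$ has *class* $k$ if $x_k\le w(B)<x_{k+1}$. Its *position* is then $\lfloor T_s/(\eta x_k)\rfloor$. A *cell* $Q$ is the nonempty collection of all intervals with a given class and position. Write $x_Q=x_k$, and let the *core* $J_Q$ be the intersection of the members of $Q$.

Within each class, order the cells by decreasing weight of their heaviest member, breaking ties by position. Let $\nu_Q\ge1$ be the rank of $Q$, and let $M$ be the total number of cells. Define
$$
L_Q=\log\frac{24}{\eta\delta}+\log\min\big\{\nu_Q^{1+\eta}(1+|k|)^2,\ M\big\}.
$$
The ranks adapt the multiplicity correction to the profile. From now on, an interval inherits every quantity and property assigned to its cell.

**Step 2: Levels and labels.** Put $\phi_Q=\bar Y_{J_Q}$ and $r_Q=\sqrt{2L_Q/w(J_Q)}$. Compute
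$$
a_0=\min_Q(\phi_Q+r_Q),\qquad b_0=\max_Q(\phi_Q-r_Q),\qquad g=b_0-a_0 .
$$
If $g\le0$, report no change. Otherwise we refine $a_0$ and $b_0$, which are too crude to give the exact constant.

Let $U$ be the union of the intervals $B$ with $\phi_B-r_B\ge a_0+\eta g$. With $A=40\eta^{-2}\log\{1/(\eta\delta)\}$, set
$$
m_i=\max\{\phi_B:\ i\in B,\ w(B)\ge A/g^2\}.
$$
Let $\widehat b$ be the largest $y$ such that $w(\{i\in U:m_i\ge y\})\ge\eta^2w(U)/4$. Obtain $-\widehat a$ by applying the same rule to $-Y$. Label $Q$ as LLM if $\phi_Q>(\widehat a+\widehat b)/2$, and as human otherwise. Finally, set
$$
\widehat\beta=(1-9\eta)(\widehat b-\widehat a)^2/8 .
$$

**Step 3: Counting.** Call a cell *reliable* if $\widehat\beta x_Q\ge L_Q$. An assignment of authors to sentences is *consistent* if:

- each of its segments is reliable;
- every reliable interval contained in one of its segments carries that segment's label.

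All consistent assignments have the same first author and the same number of changes (Lemma 8). Let $\widehat K$ be that number, and let $\mathcal C_j$ be the set of their $j$th change points.

**Step 4: Localization.** Let $\mathcal K_j(h)$ be the set of classes of intervals that have radius greater than $h$ and an endpoint in $\mathcal C_j$. Let $\widehat h$ be the smallest $h\ge0$ with
$$
\Psi(h):=\sum_{j=1}^{\widehat K}\sum_{k\in\mathcal K_j(h)}e^{-\widehat\beta x_k}\le\frac{\delta}{32}.
$$
The minimum exists because $\Psi$ is a nonincreasing, right-continuous step function with $\Psi(W)=0$.

For each $j$, consider all pairs $s<t$ in $\mathcal C_j$ with $\operatorname{rad}((s,t])>\widehat h$. Mark $s$ if $(s,t]$ carries the label of the $j$th segment, and mark $t$ otherwise. Let $\widehat\tau_j$ be a center of the interval between the smallest and largest unmarked points. If only one point is unmarked, take that point.

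## 4 Theory

Our findings can be summarized in terms of $I=\kappa^2/8$.

- ***Counting*** has its phase transition at $I=\Gamma(\Delta)$.
- ***Localization to within $h$***, once counting is possible, has its phase transition at $I=\Gamma_K(\Delta,h)$.

Throughout, $C_\epsilon$ is a sufficiently large constant depending only on $\epsilon$, and $\omega=1+|\log(\Delta/\Delta_0)|$.

**Non-asymptotic error bound.** The counting condition is either
$$
I\ge(1+\epsilon)\,\Gamma(\Delta)\quad\text{and}\quad I\Delta\ge C_\epsilon\log(\omega/\delta), \tag{6}
$$
or
$$
I\Delta\ge\max\{(1+\epsilon)\log N,\ C_\epsilon\log(1/\delta)\}. \tag{7}
$$
The condition for accuracy $h$ is
$$
I\ge(1+\epsilon)\,\Gamma_K(\Delta,h)\quad\text{and}\quad Ih\ge C_\epsilon\log(1/\delta). \tag{8}
$$

**Theorem 1 (Error bound for PACP).** *Let Assumption 1 hold for an arbitrary profile. If $K=0$, then $\widehat K=0$ with probability at least $1-\delta$. If $K\ge1$ and (6) or (7) holds with $I=\kappa^2/8$, then with probability at least $1-\delta$ the authors of the segments are identified correctly and*
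$$
\widehat K=K,\qquad \max_{j\in[K]}d(\widehat\tau_j,\tau_j)\le\widehat h\le h\quad\text{for every $h$ satisfying (8).} \tag{9}
$$
*The procedure uses $O(N^2\log N)$ operations.*

Thus $\widehat h$ is also a simultaneous confidence radius computed from the data. Substituting the worst-case bounds (5) gives a direct comparison with WCP.

**Corollary 2.** *Let Assumption 1 hold, $K\ge1$ and $\Delta_0=W$. Suppose that*
$$
\kappa^2\Delta\ge\max\big\{8(1+\epsilon)\log\min\{N,W/\Delta\},\ C_\epsilon\log(1/\delta)\big\}.
$$
*Put $h_K=4(1+\epsilon)\kappa^{-2}\log K$. With probability at least $1-\delta$, we have $\widehat K=K$ and*
$$
\max_jd(\widehat\tau_j,\tau_j)\le\max\Big\{h_K+\min\{h_K,w_{\max}/2\},\ \frac{C_\epsilon\log(1/\delta)}{\kappa^2}\Big\}.
$$

Compared with (2), the condition on $w_{\max}$ has disappeared and the error no longer depends on $N$. For one change, the error matches the order of the lower bound in [16, Theorem 3] at every small $\delta$, rather than only when $\delta$ is polynomially small in $N$.

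**Minimax optimality.** Fix a profile and levels $a<b$, all known to the estimator. Let $\mathcal P(\Delta,K)$ consist of the models with independent $Y_i\sim N(\mu_i,1/w_i)$, at most $K$ changes, and all segments of weight at least $\Delta$. In particular, $\mathcal P(\Delta,N)$ places no restriction on the number of changes.

**Theorem 3 (Lower bounds).** *Let $I=\kappa^2/8$. Parts (a) and (b) hold for every profile and every estimator.*

*(a) If $I\le(1-\epsilon)\Gamma(\Delta)$, then under some model in $\mathcal P(\Delta,N)$ the estimated count is correct with probability at most*
$$
C_\epsilon\exp\{-\epsilon\Delta\Gamma(\Delta)/4\}.
$$

*(b) If $I\le(1-\epsilon)\Gamma_K(\Delta,h)$, then under some model in $\mathcal P(\Delta,K)$ the probability that the count is correct and all errors are at most $h$ is at most*
$$
C_\epsilon\exp\{-\epsilon h\Gamma_K(\Delta,h)/4\}.
$$

*(c) For each $N\ge2$ there are a profile and $N-1$ Gaussian models with one change, each with its own $\kappa$ and $\Delta$, such that*
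$$
\Delta\Gamma(\Delta)\le1,\qquad \kappa^2\Delta=\tfrac12\log N\ge\tfrac12\log(\omega/2)\quad\text{for }\Delta_0=W .
$$
*Every test of $K=0$ against these models has type I error plus maximal type II error at least $1-2N^{-1/4}$.*

Take $\Delta_0=\Delta$ and any sequence of profiles along which $\Delta\Gamma(\Delta)$ and $h\Gamma_K(\Delta,h)$ diverge. Theorems 1 and 3 show that the minimax success probability tends to one above the stated thresholds and to zero below them. Without a guess of $\Delta$, the only additional cost is a term of order $\log\log(W/\Delta)$ in (6). Part (c) shows that this term cannot be deleted.

**Extension to general detectors and heavy tails.** Steps 3 and 4 use only the labels and $\widehat\beta$, so any passage-level classifier can supply the labels. The generalized algorithm of [16, Appendix D] also scores whole passages, but its guarantee requires its statistic to coincide with that of WCP. The next result needs no such identity.

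**Theorem 4 (Arbitrary detectors).** *Suppose a detector mislabels each pure interval $J$ with probability at most $2e^{-w(J)}$. Its behavior on other intervals, and the dependence among its errors, may be arbitrary. Replace Step 2 by giving $Q$ the detector's label for $J_Q$ and setting $\widehat\beta=1-5\eta$. If (6) or (7) holds with $I=1$, then (9) holds with $I=1$, with probability at least $1-\delta$.*

With only two moments, the same functionals apply to a different profile.

**Theorem 5 (Finite variances).** *Suppose the noise is adapted to a filtration $(\mathcal F_i)$, with*
$$
\mathbb E(\xi_i\mid\mathcal F_{i-1})=0,\qquad \mathbb E(\xi_i^2\mid\mathcal F_{i-1})\le\sigma_i^2
$$
*for known constants $\sigma_i>0$. Let $\kappa\ge\kappa_0$ for a known $\kappa_0>0$, use the profile*
$$
w_i=\tfrac12\log\Big(1+\frac{\kappa_0^2}{4\sigma_i^2}\Big),
$$
*and suppose the lower bound $\Delta$ is known.*

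*(a) If (6) or (7) holds with $I=1$, an estimator satisfies (9) with $I=1$, with probability at least $1-\delta$.*

*(b) Put $\rho(x)=\min\{1,\sqrt{w_{\max}/x}\}$. For some independent noise in this class and $\kappa=\kappa_0$, Theorem 3(a) holds with $I=1+\rho(\Delta)$, and Theorem 3(b) holds with $I=1+\rho(h)$.*

The critical values of the functionals are therefore determined within a factor of two for every profile. They are exact when $w_{\max}$ is negligible compared with $\Delta$ and $h$. These weights are approximately proportional to $\sigma_i^{-2}$ for noisy sentences, but grow only logarithmically for precise ones.

## 5 Examples

**Equal weights.** Let $w_i=v$, and let $\Delta$ and $h$ be multiples of $v$ with $K(2h+v)+(K+1)\Delta\le W$. Then
$$
\Gamma(\Delta)=\frac{\log\lfloor W/\Delta\rfloor}{\Delta},\qquad \Gamma_K(\Delta,h)=\frac{\log K}{2h+v}.
$$
Counting has threshold $\kappa^2\Delta\sim8\log(W/\Delta)$. Above it, as $K\to\infty$, the optimal error is $(4+o(1))\kappa^{-2}\log K$ if $\kappa^2v=o(\log K)$. If instead $v$ is slightly below $8\kappa^{-2}\log K$, an error of one whole sentence is unavoidable. Both extremes in Corollary 2 are thus attained.

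**The order of the sentences matters.** Give half of the sentences weight $1$ and half weight $\log N$. Take $\Delta=2$ and fix $\delta$.

If the light sentences are consecutive, then $\Gamma(2)\ge\frac12\log\lfloor N/4\rfloor$. Counting requires $\kappa^2\ge(4-o(1))\log N$.

Now rearrange them so that exactly one pair of light sentences is adjacent. Of any two disjoint intervals of weight at least $2$, one contains a heavy sentence. Hence $\Gamma(2)\le1$. A constant $\kappa^2$ suffices with $\Delta_0=2$, and $\kappa^2\asymp\log\log N$ suffices with the default. When the light pair is a segment, condition (2) still demands $\kappa^2\gtrsim\log N$. So would any condition based on $\log(W/\Delta)$.

## 6 Conclusion

Two packing functionals determine when the authorship changes in a document can be counted and how accurately they can be placed. The characterization holds for each variance profile and is attained by one procedure under dependence. It requires known weights that satisfy the tail bound. The constant multiplying $\log(1/\delta)$ is large and has not been optimized, and we have not evaluated the procedure on text data.

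## A Additional literature review

**LLM text localization.** Other recent approaches include token-level detection [17] and change point detection with local evidence [25]. Tian et al. [20] also study a decoder that shares levels across segments, but only empirically. Their theorem assumes curvature and central-mass conditions and is not contained in our Theorem 5.

**Change point detection and proof techniques.** Pein et al. [18] treat unknown variances that change only when the mean changes, which is a different model.

Approximating families of intervals, scale-dependent penalties and weighted Bonferroni corrections come from [1, 10, 24]. Searching over signals that satisfy multiscale constraints follows [8, 11]. Local refinement after detection appears in [7, 23], and our Step 4 is an estimator built from pairwise tests in the manner of [3, 15]. The linear bound on the number of cells is a version of the well-separated pair decomposition [5]. The analysis of Step 2 uses the covering argument behind the maximal inequality [13].

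Our functionals are modeled on the formula $\max_i\sigma_{(i)}\sqrt{\log(i+1)}$ for the size of a maximum of independent Gaussians; see [21]. The constant $8$ is familiar from exact support recovery [4]. Theorem 3(c) adapts the iterated-logarithm lower bounds of [12, 23]. For equal variances, the exponent in Lemma 11 is due to van Parys and Zwart [22], building on Catoni [6].

## B Proofs

Below, $c_1,c_2,\dots$ are positive constants depending only on $\epsilon$. We repeatedly use $\eta\le1/100$, $\delta\le1/2$ and $(1+\epsilon)^{-1}\le1-50\eta$.

### B.1 Auxiliary results

**Lemma 6.** *Every core satisfies $w(J_Q)\ge(1-\eta)x_Q$. Moreover, $\sum_Q2e^{-L_Q}\le\delta/4$ and $M=O(N/\eta^2)$.*

*Proof.* If $Q$ has position $l$, each member $(s,t]$ has $T_s<(l+1)\eta x_Q$ and $T_t\ge l\eta x_Q+x_Q$. This proves the first claim.

Since $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<2.3$ and $\sum_{\nu\ge1}\nu^{-1-\eta}\le1+1/\eta$,
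$$
\sum_Q2e^{-L_Q}\le\frac{\eta\delta}{12}\{2.3(1+1/\eta)+1\}\le\frac\delta4 .
$$

For the last claim, choose nested sets $\mathcal N_j\supseteq\mathcal N_{j+1}$, $j\in\mathbb Z$, where $\mathcal N_j$ is a maximal subset of $\{T_0,\dots,T_N\}$ with pairwise distances at least $2^j$. From each cell pick a member $B=(s,t]$, and define $j$ by $2^j\le w(B)<2^{j+1}$.

Each of $T_s,T_t$ is at distance less than $2^{j-2}$ from a point of $\mathcal N_{j-2}$. These two points are distinct and less than $2^{j+2}$ apart, so one of them, say $y$, is not in $\mathcal N_{j+2}$. Charge the cell to $(y,j)$. By nestedness, at most $4(N+1)$ pairs are charged.

A cell charged to $(y,j)$ has $2^{j-1}<x_Q<2^{j+1}$ and $|T_s-y|<2^{j+2}$. This leaves $O(1/\eta)$ classes, with $O(1/\eta)$ positions in each. ∎

**Lemma 7.** *Under (6) or (7), every interval $B$ with $w(B)\ge\Delta$ satisfies $L_B\le(1-40\eta)Ix_B$.*

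*Proof.* Let $Q$ be the cell of $B$, let $k$ be its class, and put $y=x_Q/\Delta\ge1/(1+\eta)$.

Suppose (6) holds. The heaviest members of the first $\nu_Q$ cells of class $k$ have weights in $[\Delta,(1+\eta)x_Q)$ and distinct positions. Two of them are disjoint if their positions differ by at least $D=\lceil1/\eta\rceil+2$. Some residue class modulo $D$ contains at least $\nu_Q/D$ of them. By (3),
$$
(1+\eta)\log\nu_Q\le2\log D+(1+\eta)^2x_Q\Gamma(\Delta)\le2\log D+(1-47\eta)Ix_Q .
$$
Also $1+|k|\le(2\omega/\eta)(1+|\log y|)$ and $\log(1+|\log y|)\le2y$. Hence
$$
L_Q\le(1-47\eta)Ix_Q+c_1y\log(\omega/\delta).
$$
The last term is at most $\eta Ix_Q$ when $C_\epsilon\ge c_1/\eta$.

Under (7), Lemma 6 gives
$$
L_Q\le\log N+c_2\log(1/\delta)\le(1-49\eta)Ix_Q+\eta Ix_Q .\qquad∎
$$

**Lemma 8.** *Two consistent assignments have the same first author and the same number of changes. Their change points $(\tau_j)$ and $(\tau_j')$ satisfy $\tau_{j-1}<\tau_j'<\tau_{j+1}$.*

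*Proof.* Call the assignments $z$ and $z'$. The $j$th segment of $z$ is reliable and carries the label that $z$ gives it. By consistency, $z'$ cannot take the opposite value throughout that segment. So the segment contains a sentence $i_j$ with $z'(i_j)=z(i_j)$.

These values alternate, so $z'$ has at least as many changes as $z$. By symmetry the counts are equal. Thus $z'$ changes exactly once between $i_j$ and $i_{j+1}$, and nowhere else. The first authors therefore agree, and $\tau_{j-1}<i_j\le\tau_j'<i_{j+1}\le\tau_{j+1}$. ∎

The next proposition contains the analysis of Steps 3 and 4. All three upper bounds use it.

**Proposition 9.** *Let (6) or (7) hold for some $I>0$, and put $\beta=(1-5\eta)I$. For each cell with a pure core, let $F_Q$ be an event with $\mathbb P(F_Q)\le2e^{-\beta x_Q}$. Let $G$ be an event on which:*

1. *$(1-13\eta)I\le\widehat\beta\le\beta$;*
2. *each cell with a pure core is labeled with the author of that core, unless $F_Q$ occurs.*

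*Then, with probability at least $\mathbb P(G)-\delta/2$, the true assignment is consistent and (9) holds.*

*Proof.* Define $\Psi_0$ as $\Psi$, with $K$, $\{\tau_j\}$ and $\beta$ in place of $\widehat K$, $\mathcal C_j$ and $\widehat\beta$. Let $h_0$ be the smallest $h\ge0$ with $\Psi_0(h)\le\delta/32$. Among cells with pure cores, consider two deterministic families:

- those with $\beta x_Q\ge L_Q$;
- those containing an interval of radius greater than $h_0$ with an endpoint at some $\tau_j$, $j\in[K]$.

By Lemma 6, the probabilities $\mathbb P(F_Q)$ sum to at most $\delta/4$ over the first family.

For the second family, fix $j$ and a class $k$. The intervals that start at $\tau_j$ occupy at most one cell. Those that end at $\tau_j$ have $T_s$ in a range of length $\eta x_k$, so they occupy at most two. The sum over this family is therefore at most $6\Psi_0(h_0)\le\delta/4$.

We now work on $G$ and assume that no $F_Q$ in either family occurs.

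*Counting.* A reliable pure interval has a pure core with the same author, and its cell lies in the first family. Its label is therefore correct. Every true segment is reliable by Lemma 7. So the true assignment is consistent, and Lemma 8 gives
$$
\widehat K=K,\qquad \tau_j\in\mathcal C_j\subseteq\{\tau_{j-1}+1,\dots,\tau_{j+1}-1\}. \tag{10}
$$

*The error is at most $\widehat h$.* By (10) and $\widehat\beta\le\beta$, we have $\Psi_0\le\Psi$, so $h_0\le\widehat h$. Every comparison in Step 4 that involves $\tau_j$ uses a pure interval whose cell is in the second family. Its label is correct, so the other endpoint is marked. Thus $\tau_j$ is unmarked.

If the extreme unmarked points are distinct, the interval between them has radius at most $\widehat h$, since otherwise one of them would be marked. Its center is within $\widehat h$ of every point between them, including $\tau_j$.

*The bound on $\widehat h$.* Let $h$ satisfy (8). Fix $k$, and let $n_k$ be the number of $j$ with $k\in\mathcal K_j(h)$. For each such $j$, choose an interval $B_j$ of class $k$ with radius greater than $h$ and an endpoint in $\mathcal C_j$. Note that $n_k>0$ forces $x_k>h/2$.

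Put $q=1+\lceil2x_k/\Delta\rceil$. For $q<j\le K-q$, (10) and $w(B_j)<2x_k$ give $B_j\subseteq(\tau_{j-q},\tau_{j+q}]$. Among these $j$, each residue class modulo $2q+1$ gives a $\Delta$-separated family, because every gap contains a true segment. By (4), (8) and $I\Delta\ge1$,
$$
n_k\le2q+(2q+1)e^{(1+\eta)x_k\Gamma_K(\Delta,h)}\le(9+8Ix_k)\,e^{(1-49\eta)Ix_k}.
$$
The numbers $Ix_k$ form a geometric sequence and $Ih\ge1$. Consequently,
$$
\Psi(h)\le\sum_{k:\,x_k>h/2}(9+8Ix_k)\,e^{-36\eta Ix_k}\le c_3e^{-\eta Ih}\le\delta/32
$$
when $C_\epsilon$ is large enough. Hence $\widehat h\le h$. The event used does not depend on $h$. ∎

### B.2 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Let $E$ be the event that $|\bar\xi_{J_Q}|\le r_Q$ for every cell. Assumption 1 and Lemma 6 give $\mathbb P(E)\ge1-\delta/4$. If $K=0$, then $b_0\le\mu_1\le a_0$ on $E$, and no change is reported.

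Let $K\ge1$. On $E$ we have $a_0\ge a$ and $b_0\le b$. Our main task is to show that
$$
G=\{|\widehat a-a|\le\eta\kappa,\ |\widehat b-b|\le\eta\kappa\}\quad\text{has probability at least }1-\delta/2. \tag{11}
$$
The set $U$ is selected from the data. We will place it inside a deterministic set whose weight is comparable to that of the LLM text.

*Few sentences are atypical.* Call $i$ *bad* if some interval $B\ni i$ with $w(B)\ge A/\kappa^2$ has $|\bar\xi_{J_B}|>\eta\kappa$. Otherwise call it *good*.

In each class, at most $2/\eta$ cells have a member containing $i$. Number the classes $j=0,1,\dots$, starting from the one containing the value $A/\kappa^2$. Cores in the $j$th class have weight at least $(1+j\eta)A/(2\kappa^2)$. Hence
$$
\mathbb P(i\text{ is bad})\le\frac4\eta\sum_{j\ge0}e^{-\eta^2A(1+j\eta)/4}=\frac4\eta\sum_{j\ge0}(\eta\delta)^{10(1+j\eta)}\le4\eta^8\delta .
$$

Let $H=\{i:\mu_i=b\}$. Let $V\supseteq H$ be the union of all intervals $B$ with $w(B\cap H)\ge\eta^2w(B)$. A minimal subcover of $V$ by these intervals covers each sentence at most twice, so
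$$
w(V)\le2\eta^{-2}w(H). \tag{12}
$$
By Markov's inequality, with probability at least $1-4\eta^3\delta\ge1-\delta/8$,
$$
w(\{i\in V:i\text{ is bad}\})<\eta^5w(V)\le2\eta^3w(H). \tag{13}
$$
The same argument applies to the human sentences. We work on $E$ and these two events, whose intersection has probability at least $1-\delta/2$.

*The rough gap.* For a true segment $B$, Lemmas 6 and 7 give
$$
r_B^2\le\frac{2(1-40\eta)I}{1-\eta}\le\Big(\frac12-2\eta\Big)^2\kappa^2 .
$$
For large $C_\epsilon$ we also have $\Delta\ge A/(4\eta^2\kappa^2)$. Put $\theta=(a+b)/2$. If $i\in H$ is good and $B$ is its segment, then
$$
\phi_B\ge b-\eta\kappa,\qquad\phi_B-r_B\ge\theta+\eta\kappa. \tag{14}
$$
Such an $i$ exists by (13), so $b_0\ge\theta+\eta\kappa$. Symmetrically, $a_0\le\theta-\eta\kappa$. Therefore
$$
2\eta\kappa\le g\le\kappa,\qquad a+2\eta^2\kappa\le a_0+\eta g\le\theta,\qquad \frac A{\kappa^2}\le \frac A{g^2}\le\Delta. \tag{15}
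$$

*The selected set.* By (14) and (15), $U$ contains every good sentence of $H$. These sentences have total weight at least $w(H)/2$.

Conversely, let $B$ be one of the intervals defining $U$. On $E$, the weighted mean of $\mu$ over $J_B$ is at least $\phi_B-r_B\ge a+2\eta^2\kappa$. Thus
$$
w(B\cap H)\ge2\eta^2w(J_B)\ge\eta^2w(B).
$$
This proves $U\subseteq V$.

*The quantile.* By (14) and (15), every good $i\in H$ has $m_i\ge b-\eta\kappa$. By (12), these sentences have weight at least $w(H)/2\ge\eta^2w(U)/4$. Hence $\widehat b\ge b-\eta\kappa$.

By (15), every good sentence has $m_i\le b+\eta\kappa$. By (13), the bad sentences of $U$ have weight less than
$$
2\eta^3w(H)\le4\eta^3w(U)<\eta^2w(U)/4 .
$$
Hence $\widehat b\le b+\eta\kappa$. The argument for $\widehat a$ is symmetric, and (11) follows.

*Applying Proposition 9.* Take $F_Q=\{|\bar\xi_{J_Q}|\ge(1/2-\eta)\kappa\}$. Then
$$
\mathbb P(F_Q)\le2e^{-(1-\eta)(1-2\eta)^2Ix_Q}\le2e^{-(1-5\eta)Ix_Q}.
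$$
On $G$ the labeling threshold is within $\eta\kappa$ of $\theta$, so hypothesis 2 holds. Hypothesis 1 follows from
$$
1-13\eta\le(1-9\eta)(1-2\eta)^2\le\widehat\beta/I\le(1-9\eta)(1+2\eta)^2\le1-5\eta .
$$
Proposition 9 gives (9), and Lemma 8 gives the authors.

*Running time.* Cells, cores and ranks are found by sorting the $O(N^2)$ intervals. Prefix sums give the scores, and running maxima give $U$ and all $m_i$. A recursion on interval length records whether each interval contains a reliable interval of either label.

Consistent assignments are then paths in an acyclic graph on pairs (boundary, author), with $O(N^2)$ edges. A forward and a backward pass give the sets $\mathcal C_j$, which are disjoint by Lemma 8. Radii are found by binary search, and sorting them gives $\widehat h$. Step 4 makes $O(N^2)$ comparisons. ∎

*Proof of Corollary 2.* If $N\le W/\Delta$, then (7) holds. Otherwise (5) gives the first part of (6), and $\omega\le1+I\Delta$. The second part of (6) follows after enlarging the constant, since $\log(1+x)=o(x)$. The displayed error bound $h$ satisfies $\max\{h,2h-w_{\max}\}\ge2h_K$. By (5), it satisfies (8). ∎

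### B.3 Proof of Theorem 3

Consider independent scores such that the law of $Y_i$ depends only on $i$ and its author. Let $p(B)$ be the Bayes error for deciding, with equal priors, whether $B$ is entirely human or entirely LLM.

**Lemma 10.** *Suppose $p(B)\ge c_4\exp\{-(1+\epsilon/2)Iw(B)\}$ whenever $w(B)\ge\Delta$. Then Theorem 3(a) holds for these score laws and this $I>0$. If the inequality holds whenever $w(B)\ge h$, then Theorem 3(b) holds.*

*Proof.* (a) Write $\Gamma=\Gamma(\Delta)$. Take a family attaining (3), with $n$ intervals and largest weight $x\ge\Delta$, so that $n=e^{\Gamma x}$. If $n\le2$, then $\Delta\Gamma\le\log2$ and the claim is trivial.

Otherwise, number the intervals from left to right and keep those with even index less than $n$. There are at least $n/4$ of them, and they are $\Delta$-separated. Assign each to the LLM by an independent fair coin, and assign all other sentences to the human. Every resulting model is in the class. Its number of changes is $2S$, where $S$ counts the intervals assigned to the LLM.

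Since $(1+\epsilon/2)I\le(1-\epsilon/2)\Gamma$, the Bayes errors of the retained intervals satisfy
$$
Z:=\sum_jp(B_j)\ge\frac{c_4}4e^{\epsilon\Gamma x/2}\ge\frac{c_4}4e^{\epsilon\Gamma\Delta/2}.
$$
Given the data, the coins are independent with success probabilities $q_j$. The $q_j$ are themselves independent, and $\mathbb E\min\{q_j,1-q_j\}=p(B_j)$. For $|t|\le\pi$,
$$
|1-q_j+q_je^{\mathrm it}|=\sqrt{1-4q_j(1-q_j)\sin^2(t/2)}\le1-\min\{q_j,1-q_j\}\,t^2/\pi^2 .
$$
Fourier inversion now bounds the average success probability of any estimator by
$$
\mathbb E\max_m\mathbb P(S=m\mid Y)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-Zt^2/\pi^2}\,dt\le Z^{-1/2}.
$$
Some model has success probability no greater than this average.

(b) Take a family $B_j=(s_j,t_j]$, $j\le n$, attaining (4). Fix the first author and draw each $\tau_j$ independently and uniformly from $\{s_j,t_j\}$. All these models are in the class, and the authors of the $B_j$ are independent fair coins.

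No boundary is within $h$ of both $s_j$ and $t_j$. A successful estimator therefore determines every coin, which has probability at most
$$
\prod_j\{1-p(B_j)\}\le e^{-Z}\le Z^{-1/2},\qquad Z=\sum_jp(B_j).
$$
All the weights $w(B_j)$ exceed $h$. As in (a), $Z\ge c_4\exp\{\epsilon h\Gamma_K(\Delta,h)/2\}$. ∎

*Proof of Theorem 3.* For Gaussian scores, $p(B)=1-\Phi(\kappa\sqrt{w(B)}/2)$. We have $1-\Phi(u)\ge c_4e^{-(1+\epsilon/2)u^2/2}$ for all $u\ge0$. Lemma 10 gives (a) and (b).

For (c), let $T_i=4^i$ for $i\ge1$, and put $L=\frac12\log N$. Let $P_0$ have mean zero. For $1\le j<N$, let $P_j$ have mean $\kappa_j=2^{-j}\sqrt L$ on $(0,j]$ and zero afterwards. This model has $\Delta=4^j$, $\kappa_j^2\Delta=L$ and $\omega\le2N$.

Among $n\ge2$ disjoint intervals of weight at least $4^j$, the last ends at or after sentence $j+n-1$. Its weight is therefore at least $3\cdot4^{n-2}\Delta$, which gives $\Delta\Gamma(\Delta)\le1$.

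The weighted inner product of the means of $P_i$ and $P_j$ is $L2^{-|i-j|}$. For the uniform mixture $\bar P$ of the alternatives, the inequality $e^{Lu}-1\le ue^L$ on $[0,1]$ yields
$$
\chi^2(\bar P\,\|\,P_0)=\frac1{(N-1)^2}\sum_{i,j}\big(e^{L2^{-|i-j|}}-1\big)\le\frac{3e^L}{N-1}\le\frac6{\sqrt N}.
$$
Hence $\operatorname{TV}(\bar P,P_0)\le2N^{-1/4}$, which proves the claim. ∎

## C Extensions to general detectors and finite variances

*Proof of Theorem 4.* Apply Proposition 9 with $I=1$, with $G$ the whole sample space, and with $F_Q$ the event that the detector mislabels $J_Q$. Lemma 6 gives $\mathbb P(F_Q)\le2e^{-(1-\eta)x_Q}$. ∎

**Lemma 11.** *Under the moment conditions of Theorem 5, for each $u>0$ there is an estimator $\widehat\mu_u(J)$ such that, for every pure interval $J$ with mean $\mu$,*
$$
\mathbb P(|\widehat\mu_u(J)-\mu|>u)\le2\prod_{i\in J}(1+u^2/\sigma_i^2)^{-1/2}.
$$

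*Proof.* Put $v_i=\sqrt{\sigma_i^2+u^2}$ and $\gamma_i=u^2/(2\sigma_iv_i^3)$. Define
$$
q_i(y)=\frac{v_i}{\sigma_i}+\frac{uy}{\sigma_iv_i}+\gamma_i(y^2-v_i^2).
$$
Direct expansion gives
$$
q_i(y)q_i(-y)=1+\gamma_i^2(y^2-v_i^2)^2\ge1,\qquad
\mathbb E\{q_i(\pm\xi_i-u)\mid\mathcal F_{i-1}\}\le\frac{\sigma_i}{v_i}.
$$
In particular, the convex quadratic $q_i$ has no zero and is positive.

Let $y_i<0$ be its minimizer, and set $f_i(y)=q_i(\max\{y,y_i\})$. Then $f_i$ is nondecreasing and $0<f_i\le q_i$. Also $f_i(y)f_i(-y)\ge1$. For $|y|\le|y_i|$ this is the identity above, and for larger $|y|$ the product is at least $q_i(-y_i)q_i(y_i)\ge1$.

Consider
$$
\mathcal S=\Big\{m:\ \prod_{i\in J}f_i(Y_i-m-u)<1,\quad\prod_{i\in J}f_i(m-Y_i-u)<1\Big\}.
$$
If $m'\ge m+2u$, then $f_i(Y_i-m-u)f_i(m'-Y_i-u)\ge1$ for every $i$. So $m$ and $m'$ cannot both belong to $\mathcal S$, and $\mathcal S$ has diameter at most $2u$.

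Let $\widehat\mu_u(J)=(\inf\mathcal S+\sup\mathcal S)/2$, or zero if $\mathcal S$ is empty. Its error is at most $u$ whenever $\mu\in\mathcal S$. Iterated conditioning and Markov's inequality give $\mathbb P(\mu\notin\mathcal S)\le2\prod_{i\in J}\sigma_i/v_i$. ∎

*Proof of Theorem 5.* (a) For $u=\lambda\kappa_0/2$ with $0<\lambda\le1$, concavity of the logarithm shows that the bound in Lemma 11 is at most $2e^{-\lambda^2w(J)}$.

The shortest prefix $J_0$ of weight at least $\Delta$ is pure. Set $\widetilde\mu=\widehat\mu_{\eta\kappa_0/2}(J_0)$ and $G=\{|\widetilde\mu-\mu_1|\le\eta\kappa_0/2\}$. Then $\mathbb P(G^c)\le2e^{-\eta^2\Delta}\le\delta/2$.

Now let $u=(1-2\eta)\kappa_0/2$. Attribute $Q$ to the first author if $|\widehat\mu_u(J_Q)-\widetilde\mu|\le\kappa_0/2$, and to the other author otherwise. For a pure core, let $F_Q$ be the event that $\widehat\mu_u(J_Q)$ errs by more than $u$. Then
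$$
\mathbb P(F_Q)\le2e^{-(1-2\eta)^2(1-\eta)x_Q}\le2e^{-(1-5\eta)x_Q}.
$$
On $G\setminus F_Q$ the two estimation errors add up to less than $\kappa_0/2$, so the label is correct. Run Steps 3 and 4 with $\widehat\beta=1-5\eta$ and apply Proposition 9.

(b) Let $u=\kappa_0/2$ and $v_i=\sqrt{\sigma_i^2+u^2}$. Take independent $Y_i\in\{-v_i,v_i\}$ with mean $u$ for the LLM and $-u$ for the human. Their variances equal $\sigma_i^2$.

Define $\lambda_i$ by $\tanh\lambda_i=u/v_i$. Then $\cosh\lambda_i=e^{w_i}$, and the two laws assign probabilities $\frac12e^{\pm\lambda_i\zeta-w_i}$ to the sign $\zeta=Y_i/v_i$. With independent uniform signs $\zeta_i$, Jensen's inequality gives
$$
p(B)=\tfrac12e^{-w(B)}\,\mathbb E\exp\Big(-\Big|\sum_{i\in B}\lambda_i\zeta_i\Big|\Big)\ge\tfrac12\exp\Big\{-w(B)-\Big(\sum_{i\in B}\lambda_i^2\Big)^{1/2}\Big\}.
$$
Since $u/v_i=\sqrt{1-e^{-2w_i}}$, we have $\lambda_i=w_i+\log(1+u/v_i)\le w_i+\sqrt{2w_i}$. For $w(B)\ge x$, it follows that
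$$
\Big(\sum_{i\in B}\lambda_i^2\Big)^{1/2}\le\rho(x)w(B)+\sqrt{2w(B)}\le\{\rho(x)+\epsilon/2\}\,w(B)+1/\epsilon .
$$
The hypothesis of Lemma 10 thus holds with $I=1+\rho(x)$ for intervals of weight at least $x$. Taking $x=\Delta$ and $x=h$ completes the proof. ∎
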